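\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{document}

\title{\textbf{On kernel estimators of the sample selection intercept:\\
a short proof of asymptotic normality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{pan} estimates the intercept of the sample selection model by local
constant and local linear regression on the ranks of an estimated selection
index, and shows that both estimators are asymptotically normal. This paper
derives the two limit theorems from one short argument. A linear index can order
a sample in only polynomially many ways, so the dependence between the estimated
ranks and the disturbances costs only a logarithmic factor. A crude bound on the
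error in the ranks then suffices. The argument needs only a Lipschitz kernel, in
place of one with six derivatives, and it dispenses with the tail conditions on
the density of the index.
\end{abstract}

\section{Introduction}

When the disturbance distribution is left unspecified, the intercept of the
sample selection model is usually estimated from observations whose selection
index is so large that they are almost certain to be selected.
\citet{heckman} proposed such an estimator, \citet{as} obtained the limit
distribution of a smoothed version, and \citet{szw} treated the original.

Later work replaces the index by its rank, in the manner of the nearest neighbor
regression of \citet{yang} and \citet{stute}. This moves the point at infinity to
an endpoint of the unit interval. \citet{goh} studied a local linear estimator of
this kind, and \citet{acg} considered nonlinear selection models. \citet{pan}
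fitted a constant or a line to the selected observations. The main results of
that paper, its Theorems 2 and 3, give the limit distributions of these two
estimators with explicit bias and variance. The ranks are discontinuous functions
of a preliminary estimator, which may depend on the disturbances in an arbitrary
way, and most of Pan's long appendix is spent on this difficulty.

In this paper I use the discreteness of the ranks to remove the difficulty. With
$d$ regressors, the vector of ranks takes at most $n^{2d}$ values as the index
coefficient ranges over $\mathbb{R}^d$. The noise can therefore be bounded for
all these values at once, and it does not matter which of them the preliminary
estimator picks.

This has three consequences. First, the two theorems have a common proof in three
short steps. Beyond elementary facts, it quotes only the central limit theorem
and the $\sqrt n$ rate of the empirical distribution function of a scalar sample.
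Second, the kernel is never differentiated, so the Epanechnikov kernel, which
Pan's simulations favor but Pan's theorems exclude, is covered. Third, Pan's
Assumption 6, on the marginal and conditional densities of the index, is not
needed.

Section \ref{sec:model} defines the estimators and reviews the earlier arguments.
Sections \ref{sec:KRE} and \ref{sec:LL} state the results, and Section
\ref{sec:conclusion} concludes. The Appendix contains the proofs.

\section{The model and existing results}\label{sec:model}

\subsection{The model}

The observations $(Y_i,D_i,X_i,Z_i)$, $i=1,\dots,n$, satisfy
\[
D_i=1\{W_i>\varepsilon_i\},\qquad
Y_i=D_i(\mu_0+Z_i'\theta_0+U_i),\qquad W_i=X_i'\beta_0,
\]
where $X_i\in\mathbb{R}^d$. The target is $\mu_0$. Preliminary estimators
$\hat\beta$ and $\hat\theta$ are given, and $\hat W_i=X_i'\hat\beta$. Let $F_W$ be
the cumulative distribution function (CDF) of $W_i$. For $t<1$ close to one, the
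selectivity bias at the $t$-th quantile of the index is
\[
G(t)=E[U_i\mid \varepsilon_i<F_W^{-1}(t)],
\]
and $G(1)=0$.

\subsection{The estimators}

Define
\[
T_i=1-F_W(W_i),\qquad
t_i(\beta)=\frac{\#\{j:X_j'\beta>X_i'\beta\}}{n-1},\qquad
\hat T_i=t_i(\hat\beta).
\]
In Pan's notation $\hat T_i=1-\hat F_n(\hat W_i)$, whether or not there are ties.
Given a kernel $k$ and a bandwidth $h=h_n$, the kernel regression and local linear
estimators are
\begin{align}
\hat\mu&=\frac{\sum_i(Y_i-Z_i'\hat\theta)D_i\,k(\hat T_i/h)}
{\sum_iD_i\,k(\hat T_i/h)},\label{LC}\\
(\hat\mu^L,\hat b^L)&=\arg\min_{\mu,b}\sum_i
(Y_i-Z_i'\hat\theta-\mu+b\hat T_i)^2D_i\,k(\hat T_i/h).\label{LL}
\end{align}
Write $\kappa_r=\int_0^1s^rk(s)\,ds$ and $\chi_r=\int_0^1s^rk^2(s)\,ds$.

\subsection{Existing arguments}

\citet{pan} expands $k(\hat T_i/h)$ to sixth order. The resulting terms are
handled by U-statistic projections, oscillation bounds for the empirical process,
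a Donsker theorem for half-spaces, and moment bounds for products of indicators.
A second round of expansions treats the local linear case. At one point, the
probability of an event involving $\hat\beta$ is bounded by the supremum of the
corresponding probabilities over fixed $\beta$. That step requires further
justification when $\hat\beta$ is computed from the same sample. The issue does
not arise below, because the maximum is taken inside the expectation. I know of
no other proof of Pan's theorems. The closest result, that of \citet{goh},
concerns a different estimator, which regresses $D_i(Y_i-Z_i'\hat\theta)$ on the
ranks over all observations. It assumes a twice differentiable kernel and a
smooth joint density of the disturbances.

The tools used here are known. \citet{cover} counted the orderings that linear
functions induce on a finite set, and \citet{dai} used his count to control noise
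uniformly over directions in a monotone single-index model. Lemma \ref{lem:max}
is a form of Nemirovski's inequality \citep[see][]{dgvw}, proved here by a device
from the theory of self-normalized sums \citep[cf.][]{delyon}. Treating the
conditional mean and the noise separately is standard for generated regressors
\citep[e.g.,][]{mrs}, and the last step of the proof is the usual local
polynomial calculation \citep{fg}. What this paper adds is the observation that
the count, combined with a crude envelope for the error in the weights, replaces
all of the expansions.

\section{Kernel regression estimation}\label{sec:KRE}

\subsection{Asymptotic property}

The following conditions serve for both estimators.

\bigskip

\noindent\textbf{Assumption 1.} (i) The vectors $(X_i,Z_i,\varepsilon_i,U_i)$ are
i.i.d., and $(\varepsilon_i,U_i)$ is independent of $(X_i,Z_i)$. (ii) $EU_i=0$
and $\sigma_U^2=EU_i^2<\infty$. (iii) $E\|Z_i\|^q<\infty$ for some $q>2$.
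(iv) $E\|X_i\|^6<\infty$.

\noindent\textbf{Assumption 2.} The kernel $k:[0,\infty)\to[0,\infty)$ is
Lipschitz, vanishes on $[1,\infty)$, and is not identically zero.

\noindent\textbf{Assumption 3.} $W_i$ has a density bounded by a constant
$\bar f$, and its support is unbounded above.

\noindent\textbf{Assumption 4.} $\|\hat\beta-\beta_0\|$ and
$\|\hat\theta-\theta_0\|$ are $O_p(n^{-1/2})$.

\noindent\textbf{Assumption 5.} $h\ge n^{-2/5}$ for all large $n$.

\bigskip

Each of these is implied by its counterpart in \citet{pan}. This is immediate for
Assumptions 1, 2 and 4. Pan's Assumption 3$'$ makes the density of $W_i$
Lipschitz, hence bounded. Assumption 5 follows from either of Pan's conditions
$nh^{13/5}\to\infty$ and $nh^3\to\infty$, since $1/3<5/13<2/5$.

Pan's Assumption 6 is omitted. Among other things, it requires the conditional
density of $W_i$, given all regressors but the first, to decrease beyond a fixed
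point. That fails when $W_i$ is the sum of two independent standard normal
regressors, whereas Assumptions 1.(iv) and 3 hold in this case.

\begin{theorem}[Pan's Theorem 2]\label{thm:LC}
Let Assumptions 1--5 hold and $nh^3=O(1)$. Suppose that $G$ has a finite left
derivative $g(1)$ at one, so that $G(1-t)=-g(1)t+o(t)$ as $t\downarrow0$. Then
$\hat\mu$ is consistent, and
\[
\sqrt{nh}\left(\hat\mu-\mu_0+\frac{\kappa_1g(1)}{\kappa_0}h\right)
\overset{d}{\to}N\left(0,\frac{\chi_0\sigma_U^2}{\kappa_0^2}\right).
\]
\end{theorem}

The condition on $G$ only gives a meaning to $g(1)$. Pan introduces $g$ under the
stronger hypothesis that $G$ is continuously differentiable near one.

\subsection{A known transformation}

As a preliminary, Pan also considers the estimator $\tilde\mu$ obtained from
(\ref{LC}) by replacing $\hat T_i$ with $1-F(\hat W_i)$. Here $F$ is a known CDF
with density $f$, and $F<1$ everywhere. No ranks are involved, and the two
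theorems of this paper do not depend on this case. It is included so that all
three of Pan's theorems are covered. Put
\[
k_{ni}=k\left(\frac{1-F(W_i)}{h}\right),\qquad \nu_n=Ek_{ni}^2,\qquad
\rho_n=\Pr(F(W_i)>1-h),
\]
and let $H(w)=1\{w>w_0\}f(w)/(1-F(w))$ for a constant $w_0$.

\begin{prop}[Pan's Theorem 1]
Let Assumptions 1.(i)--(iii), 2 and 4 hold, with $k$ twice continuously
differentiable on $[0,\infty)$. Suppose that $E\|X_i\|^{4+c_1}<\infty$ for some
$c_1>0$, and that $E\sup_{\beta\in\mathcal N}H^4(X_i'\beta)<\infty$ for a ball
$\mathcal N$ around $\beta_0$. If $h\to0$, $n\nu_n\to\infty$, and
$\rho_n^{1+c}/\nu_n\to0$ for every $c>0$, then $\tilde\mu$ is consistent, and
\[
\frac{\sqrt n\,Ek_{ni}}{\sqrt{\nu_n}}
\left(\tilde\mu-\mu_0-\frac{EU_iD_ik_{ni}}{ED_ik_{ni}}\right)
\overset{d}{\to}N(0,\sigma_U^2).
\]
\end{prop}

\section{Local linear estimation}\label{sec:LL}

Fitting a line reduces the bias of the intercept estimator to order $h^2$,
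provided that
\begin{equation}\label{G2}
G(1-t)=-g(1)t+\tfrac12g'(1)t^2+o(t^2)\qquad\text{as }t\downarrow0
\end{equation}
for two constants $g(1)$ and $g'(1)$. This holds under Pan's hypothesis that $G$
is twice continuously differentiable up to one. Write
$\Delta=\kappa_0\kappa_2-\kappa_1^2$, which is positive by the Cauchy--Schwarz
inequality.

\begin{theorem}[Pan's Theorem 3]\label{thm:LL}
Let Assumptions 1--5 and (\ref{G2}) hold, and $nh^5=O(1)$. Then
\[
\sqrt{nh}\left[
\begin{pmatrix}\hat\mu^L-\mu_0\\ h(\hat b^L-g(1))\end{pmatrix}
+\frac{g'(1)h^2}{2\Delta}
\begin{pmatrix}\kappa_1\kappa_3-\kappa_2^2\\
\kappa_0\kappa_3-\kappa_1\kappa_2\end{pmatrix}\right]
\overset{d}{\to}N(0,\sigma_U^2\Omega^L),
\]
where the symmetric matrix $\Omega^L$ is given by
\begin{align*}
\Delta^2\Omega^L_{11}&=\kappa_2^2\chi_0-2\kappa_1\kappa_2\chi_1+\kappa_1^2\chi_2,\\
\Delta^2\Omega^L_{12}&=\kappa_1\kappa_2\chi_0-(\kappa_0\kappa_2+\kappa_1^2)\chi_1
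+\kappa_0\kappa_1\chi_2,\\
\Delta^2\Omega^L_{22}&=\kappa_1^2\chi_0-2\kappa_0\kappa_1\chi_1+\kappa_0^2\chi_2.
\end{align*}
In particular $\hat\mu^L$ is consistent for $\mu_0$, and $\hat b^L$ is consistent
for $g(1)$ if, as Pan assumes, $nh^3\to\infty$.
\end{theorem}

The local linear case takes no extra work. The effect of estimating the ranks is
bounded for an arbitrary Lipschitz weight function, so one bound serves for
$k(s)$, $sk(s)$ and $s^2k(s)$.

\section{Conclusion}\label{sec:conclusion}

Pan's limit theorems follow from two facts about the estimated ranks: nearly all
of them lie within a small fraction of a bandwidth of their population values,
and jointly they take only polynomially many values. The first fact controls the
bias, and the two together control the noise. As in the original theorems, the
bandwidth here is nonrandom; the distribution under an estimated bandwidth is not
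addressed.

\section{Appendix}

Throughout, $n$ is large, and $C$ denotes a constant that does not depend on $n$
or $i$.

\subsection{Proof of Theorems \ref{thm:LC} and \ref{thm:LL}}

Put $\delta=n^{-5/12}$. In both theorems $n^{-2/5}\le h\le Cn^{-1/5}$, so
\begin{equation}\label{rates}
\frac{\delta}{h}+\delta\sqrt{nh}+\frac{\delta n^{1/5}}{\sqrt h}
\le Cn^{2/5}\delta=Cn^{-1/60}.
\end{equation}
The variable $T_i$ is uniform on $(0,1)$, and $W_i=F_W^{-1}(1-T_i)$ almost surely.
Let $\pi(t)=\Pr(\varepsilon_i<F_W^{-1}(1-t))$ and
$\tau(t)=E[U_i^21\{\varepsilon_i<F_W^{-1}(1-t)\}]$. By independence,
\begin{equation}\label{cond}
E[D_i\mid X_i]=\pi(T_i),\quad
E[D_iU_i\mid X_i]=\pi(T_i)G(1-T_i),\quad
E[D_iU_i^2\mid X_i]=\tau(T_i),
\end{equation}
where the product is read as zero if $\pi(T_i)=0$. Since $W_i$ is unbounded
above, $\pi(t)\to1$ and $\tau(t)\to\sigma_U^2$ as $t\downarrow0$.

\medskip
\noindent\textbf{First step: bounding the error in the ranks.}
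Let $I_i=1\{\|X_i\|>n^{1/14}\}$. By Markov's inequality,
$EI_i=O(n^{-3/7})=o(\delta)$. I show that the event
\[
\mathcal E_n=\left\{\max_{i:\,I_i=0}|\hat T_i-T_i|\le\delta,\quad
\max_{i\le n}|\hat T_i-T_i|\le n^{-3/10}\right\}
\]
has probability tending to one.

Let $F_n$ and $\hat F$ be the ordinary empirical CDFs of the $W_j$ and of the
$\hat W_j$. Put $\bar I=n^{-1}\sum_jI_j$ and $\eta=n^{1/14}\|\hat\beta-\beta_0\|$;
both are $O_p(n^{-3/7})$. Since $|\hat W_j-W_j|\le\eta$ whenever $I_j=0$,
\[
F_n(w-\eta)-\bar I\le\hat F(w)\le F_n(w+\eta)+\bar I\qquad\text{for all }w.
\]
The classical bound $\sup_w|F_n(w)-F_W(w)|=O_p(n^{-1/2})$ \citep{dkw} gives
\[
\sup_w|\hat F(w)-F_W(w)|\le O_p(n^{-1/2})+\bar f\eta+\bar I=o_p(\delta).
\]
As $\hat T_i$ is within $1/n$ of $1-\hat F(\hat W_i)$, it follows that, uniformly
in $i$,
\[
|\hat T_i-T_i|\le o_p(\delta)+\bar f\,\|X_i\|\,\|\hat\beta-\beta_0\|.
\]
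If $I_i=0$, the last term is at most $\bar f\eta=o_p(\delta)$. Its maximum over
all $i$ is $O_p(n^{-1/3})$, because $\max_i\|X_i\|^6\le\sum_i\|X_i\|^6=O_p(n)$.
Hence $\Pr(\mathcal E_n)\to1$.

\medskip
\noindent\textbf{Second step: replacing $\hat T_i$ by $T_i$.}
Write $s_i=T_i/h$ and $\hat s_i=\hat T_i/h$. Let $\phi$ be a function on
$[0,\infty)$ that vanishes on $[1,\infty)$ and has Lipschitz constant $L$. Put
$a_i=\phi(\hat s_i)-\phi(s_i)$. I show that
\begin{align}
\sum_i|a_i|&=O_p(n\delta),\label{A}\\
\sum_ia_iD_iU_i&=o_p(\sqrt{nh}),\label{B}\\
\sum_i\phi(\hat s_i)D_iZ_i'(\hat\theta-\theta_0)&=o_p(\sqrt{nh}).\label{Cc}
\end{align}

We always have $|a_i|\le L\min\{1,|\hat s_i-s_i|\}$. On $\mathcal E_n$, if $I_i=0$
and $T_i>2h$, then $\hat T_i>2h-\delta\ge h$, so $a_i=0$. Thus on $\mathcal E_n$,
\[
|a_i|\le B_i:=L\left(\frac{\delta}{h}1\{T_i\le2h\}+I_i\right)
\qquad\text{for all }i.
\]
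The envelope $B_i$ depends on $X_i$ alone and is at most $2L$. Therefore $EB_i$
and $EB_i^2$ are both $O(\delta)$, and (\ref{A}) follows.

For (\ref{B}), write $D_iU_i=m_i+V_i$ with $m_i=E[D_iU_i\mid X_i]$. If $a_i\ne0$,
then $\min\{T_i,\hat T_i\}\le h$. On $\mathcal E_n$ this forces
$T_i\le h+n^{-3/10}$, and then $|m_i|\le|G(1-T_i)|\le CT_i$ by (\ref{cond}). So
(\ref{A}) and (\ref{rates}) give
\[
\sum_ia_im_i=O_p\big((h+n^{-3/10})n\delta\big)=o_p(\sqrt{nh}).
\]
Now condition on $X_1,\dots,X_n$. The $V_i$ are then independent, with mean zero
and variance at most $\sigma_U^2$. Let $\mathcal A$ consist of those vectors
\[
\alpha=\big(\phi(t_i(\beta)/h)-\phi(s_i)\big)_{i\le n},\qquad\beta\in\mathbb{R}^d,
\]
that satisfy $|\alpha_i|\le B_i$ for all $i$. This set is determined by
$X_1,\dots,X_n$, and it has at most $n^{2d}$ elements by Lemma \ref{lem:count}.
Apply Lemma \ref{lem:max} conditionally, reading an empty maximum as zero, and
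then take expectations. Jensen's inequality and (\ref{rates}) give
\[
E\max_{\alpha\in\mathcal A}\Big|\sum_i\alpha_iV_i\Big|
\le\sigma_U\sqrt{8\log(2n^{2d})\,nEB_1^2}
=O\big(\sqrt{n\delta\log n}\big)=o(\sqrt{nh}).
\]
On $\mathcal E_n$ the vector $(a_i)_{i\le n}$ belongs to $\mathcal A$, however
$\hat\beta$ was obtained. This proves (\ref{B}).

Finally, $E|\phi(s_i)|=O(h)$ and (\ref{A}) give
$\sum_i|\phi(\hat s_i)|=O_p(nh)$. Since $\phi$ is bounded, H\"older's inequality
bounds the absolute value of the sum in (\ref{Cc}) by
\[
C\|\hat\theta-\theta_0\|\Big(\sum_i\|Z_i\|^q\Big)^{1/q}
\Big(\sum_i|\phi(\hat s_i)|\Big)^{1-1/q}=O_p(\sqrt n\,h^{1-1/q}),
\]
which is $o_p(\sqrt{nh})$ because $q>2$.

\medskip
\noindent\textbf{Third step: applying the central limit theorem.}
Let $p$ be the degree of the fitted polynomial, and use the following notation.
\[
\begin{array}{c|cccc}
 & v(s) & \hat\gamma & \gamma & \ell\\ \hline
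p=0 & 1 & \hat\mu & \mu_0 & -g(1)\kappa_1\\
p=1 & (1,-s)' & (\hat\mu^L,h\hat b^L)' & (\mu_0,hg(1))' &
\frac12g'(1)(\kappa_2,-\kappa_3)'
\end{array}
\]
Put $\psi(s)=k(s)v(s)$ and
$\hat S=(nh)^{-1}\sum_iD_i\psi(\hat s_i)v(\hat s_i)'$. The normal equations for
(\ref{LC}) and (\ref{LL}) read
\[
\hat S\sqrt{nh}(\hat\gamma-\gamma)=\frac1{\sqrt{nh}}\sum_iD_i\psi(\hat s_i)
\big[U_i+p\,g(1)h\hat s_i-Z_i'(\hat\theta-\theta_0)\big].
\]
Apply (\ref{B}) and (\ref{Cc}) to the entries of $\psi(s)$. Apply (\ref{A}) to the
entries of $s\psi(s)$ and $\psi(s)v(s)'$; the resulting errors are
$O_p(\delta\sqrt{nh})$ and $O_p(\delta/h)$, respectively. By (\ref{rates}),
\begin{align}
\hat S\sqrt{nh}(\hat\gamma-\gamma)&=\frac1{\sqrt{nh}}\sum_i\xi_i+o_p(1),
\qquad \xi_i=D_i\psi(s_i)[U_i+p\,g(1)T_i],\label{lin}\\
\hat S&=\frac1{nh}\sum_iD_i\psi(s_i)v(s_i)'+o_p(1).\label{gram}
\end{align}

Only i.i.d.\ sums remain. The normalized sum in (\ref{gram}) has mean
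$\int_0^1\pi(hs)\psi(s)v(s)'\,ds$, and its entries have variance $O(1/(nh))$.
Hence $\hat S\overset{p}{\to}S=\int_0^1k(s)v(s)v(s)'\,ds$, which is positive
definite. By (\ref{cond}) and the expansion of $G$,
\begin{align*}
E\xi_i&=h\int_0^1\psi(s)\pi(hs)\big[G(1-hs)+p\,g(1)hs\big]\,ds
=h^{p+2}(\ell+o(1)),\\
h^{-1}\operatorname{Var}(\xi_i)&=\int_0^1\psi(s)\psi(s)'\tau(hs)\,ds+O(h)
\to\sigma_U^2\int_0^1\psi(s)\psi(s)'\,ds.
\end{align*}
Moreover $\|\xi_i\|\le Q_i1\{T_i\le h\}$, where $Q_i=C(1+|U_i|)$ is independent of
$T_i$. This gives Lindeberg's condition: for every $x>0$,
\[
h^{-1}E\big[\|\xi_i\|^21\{\|\xi_i\|>x\sqrt{nh}\}\big]
\le E\big[Q_i^21\{Q_i>x\sqrt{nh}\}\big]\to0.
\]
In both theorems $\sqrt{nh}\,h^{p+1}=O(1)$. The Lindeberg--Feller theorem and
Slutsky's lemma, applied to (\ref{lin}), therefore yield
\[
\sqrt{nh}\big(\hat\gamma-\gamma-h^{p+1}S^{-1}\ell\big)\overset{d}{\to}
N\left(0,\ \sigma_U^2\int_0^1S^{-1}v(s)v(s)'S^{-1}k^2(s)\,ds\right).
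\]
For $p=0$ we have $S=\kappa_0$, and this is Theorem \ref{thm:LC}. For $p=1$,
\[
S^{-1}=\frac1\Delta\begin{pmatrix}\kappa_2&\kappa_1\\ \kappa_1&\kappa_0\end{pmatrix},
\qquad
S^{-1}v(s)=\frac1\Delta\begin{pmatrix}\kappa_2-\kappa_1s\\
\kappa_1-\kappa_0s\end{pmatrix},
\]
and this is Theorem \ref{thm:LL}. \qed

\subsection{Proof of the Proposition}

The argument follows Pan's, shortened by a logarithmic change of variable. Put
$K(x)=k(e^{-x})$ and $\Lambda(w)=-\log(1-F(\max\{w,w_0\}))$. Then $K$ vanishes on
$(-\infty,0]$ and has two bounded derivatives, and $\Lambda$ is an integral of
$H$. Once $h\le1-F(w_0)$, we have $k((1-F(w))/h)=K(\Lambda(w)+\log h)$ for all
$w$.

Let $R_i=\|X_i\|\sup_{\beta\in\mathcal N}H(X_i'\beta)$ and
$J_i=1\{F(W_i)>1-h\}$, and let $\tilde k_{ni}$ be $k_{ni}$ with $\hat W_i$ in place
of $W_i$. With probability tending to one $\hat\beta\in\mathcal N$, and then
$|\Lambda(\hat W_i)-\Lambda(W_i)|\le\eta_i:=R_i\|\hat\beta-\beta_0\|$. Consequently
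\[
|\tilde k_{ni}-k_{ni}|\le C(J_i\eta_i+\eta_i^2),\qquad
\tilde k_{ni}\le C(J_i+\eta_i).
\]
Both $R_i$ and $\|Z_i\|$ have a finite moment of some order $r>2$. H\"older's
inequality gives
$E[J_i(R_i+\|Z_i\|)]\le C\rho_n^{1-1/r}=o(\sqrt{\nu_n})$. By Markov's inequality and
the independence of $U_i$ and $X_i$,
\begin{equation}\label{known}
\sum_i(1+|U_i|)|\tilde k_{ni}-k_{ni}|
+\|\hat\theta-\theta_0\|\sum_i\|Z_i\|\tilde k_{ni}
=o_p(\sqrt{n\nu_n})+O_p(1)=o_p(\sqrt{n\nu_n}).
\end{equation}

Where $k_{ni}\ne0$, we have $W_i\ge F^{-1}(1-h)\to\infty$. Uniformly on that set,
the conditional means of $D_i$, $D_iU_i$ and $D_iU_i^2$ given $X_i$ tend to $1$,
$0$ and $\sigma_U^2$. Hence $ED_ik_{ni}/Ek_{ni}\to1$ and
$u_n:=EU_iD_ik_{ni}/ED_ik_{ni}\to0$. Also, $\zeta_i=D_ik_{ni}(U_i-u_n)$ has mean
zero and variance $\nu_n(\sigma_U^2+o(1))$. Lindeberg's condition holds as before,
because $|\zeta_i|\le k_{ni}(1+|U_i|)$ with $k_{ni}$ bounded and independent of
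$U_i$. Thus $\sum_i\zeta_i/\sqrt{n\nu_n}\overset{d}{\to}N(0,\sigma_U^2)$. By
(\ref{known}) and Chebyshev's inequality,
\[
\tilde\mu-\mu_0-u_n=
\frac{\sum_i\zeta_i+o_p(\sqrt{n\nu_n})}{nED_ik_{ni}+O_p(\sqrt{n\nu_n})}.
\]
Since $\nu_n\le CEk_{ni}$ and $n\nu_n\to\infty$, we have
$\sqrt{n\nu_n}=o(nEk_{ni})$. Both conclusions follow. \qed

\subsection{Two lemmas}

Both lemmas are known, and are proved here for completeness. The first is a crude
form of the count of \citet{cover} that allows ties.

\begin{lemma}\label{lem:count}
For any $X_1,\dots,X_n\in\mathbb{R}^d$, the vector $(t_i(\beta))_{i\le n}$ takes at
most $n^{2d}$ values as $\beta$ ranges over $\mathbb{R}^d$.
\end{lemma}

\begin{proof}
Let $N(m,d)$ be the largest number of sign patterns in $\{-,0,+\}^m$ that $m$
linear forms on $\mathbb{R}^d$ can produce, so that $N(0,d)=N(m,0)=1$. A zero form
adds no patterns, so suppose that the last form vanishes exactly on a hyperplane.
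Each pattern of the first $m-1$ forms is realized on a convex set. The pattern
has one extension if this set misses the hyperplane, and at most three otherwise.
Hence
\[
N(m,d)\le N(m-1,d)+2N(m-1,d-1),
\]
and $N(m,d)\le(2m+1)^d$ by induction. The ranks are determined by the signs of the
$m=\binom n2$ forms $(X_i-X_j)'\beta$, and $2m+1\le n^2$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $V_1,\dots,V_n$ be independent, with mean zero and variance at most
$\sigma^2$. Let $\mathcal A\subset\mathbb{R}^n$ be a fixed set of $N\ge1$ vectors,
each satisfying $|\alpha_i|\le B_i$ for given constants $B_1,\dots,B_n$. Then
$M=\max_{\alpha\in\mathcal A}|\sum_i\alpha_iV_i|$ satisfies
\[
EM\le\sigma\sqrt{8\log(2N)\textstyle\sum_iB_i^2}.
\]
\end{lemma}

\begin{proof}
For all real $x$, we have $e^{x-x^2}\le(1-x+x^2)^{-1}\le1+x+x^2$. So for
$\lambda>0$ and $\alpha\in\mathcal A$,
\[
E\exp(\pm\lambda\alpha_iV_i-\lambda^2B_i^2V_i^2)
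\le1+\lambda^2B_i^2\sigma^2\le\exp(\lambda^2B_i^2\sigma^2).
\]
Multiply over $i$, and then sum over $\alpha$ and the two signs, to obtain
\[
E\exp\Big(\lambda M-\lambda^2\sum_iB_i^2V_i^2\Big)
\le2N\exp\Big(\lambda^2\sigma^2\sum_iB_i^2\Big).
\]
Jensen's inequality gives
$EM\le\lambda^{-1}\log(2N)+2\lambda\sigma^2\sum_iB_i^2$. Take the infimum over
$\lambda$.
\end{proof}

\end{document}
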